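# Sharp Hölder exponents for optimality conditions along arcs for composed convex problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential optimality conditions of Boţ, Csetnek and Wanka characterize a solution of a convex problem by points tending to it and stationarity residuals tending to zero. We determine how far they can be improved by replacing the sequences with continuous arcs. Let $\theta,\sigma\in[0,1]$. In Hilbert spaces, if $\theta+\sigma\le1$, there is always an arc along which the point is $\theta$-Hölder and the residual is $\sigma$-Hölder. If $\theta+\sigma>1$, no such arc need exist, even for a linear objective and one $C^\infty$ convex constraint on $\mathbb R^2$. Thus either component can be given finite length, but in general not both. For problems with a unique solution, the range of exponents is the same in infinite dimensions. In each finite dimension $d\ge2$ it consists exactly of the pairs with $\theta+\sigma\le1$ or $\theta<1/2$.

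**Key Words.** convex programming, sequential optimality conditions, curve selection, $p$-variation, Tikhonov path

**AMS subject classification.** 90C25, 90C46, 49J52, 26A45

## 1 Introduction

Boţ, Csetnek and Wanka studied in [4] and [5] the problem

$$(P_\phi)\quad \inf_{x\in X}\phi(x,0),$$

where $X$ is a reflexive Banach space, $Y$ is a Banach space and $\phi:X\times Y\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous. By [5, Theorem 3.1], a point $a\in\operatorname{dom}\phi(\cdot,0)$ is optimal if and only if, along some sequence of quadruples with $(x^*,y^*)\in\partial\phi(x,y)$,

$$x\to a,\quad y\to0,\quad x^*\to0,\quad \phi(x,y)-\langle y^*,y\rangle\to\phi(a,0).\tag{1}$$

From this they obtained qualification free conditions for the composed problem

$$(P)\quad\inf_{x\in X}[f(x)+g(h(x))],$$

extending results of Thibault [14]. Related conditions appear in [1] and [11]. We call $x^*$ the *residual*. For a smooth program it is the gradient of the Lagrangian.

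For semialgebraic data, curve selection turns the sequence into an arc along which $x$ and $x^*$ both have finite length. Our purpose is to find out how much of this improvement follows from convexity alone. We ask for a continuous arc satisfying (1) on which $x$ is $\theta$-Hölder and $x^*$ is $\sigma$-Hölder, with $\theta,\sigma\in[0,1]$. For Hilbert spaces, the pairs that can always be achieved are exactly the following (Corollary 4.5).

| | all problems | problems with a unique solution |
|---|---|---|
| $2\le\dim X<\infty$ | $\theta+\sigma\le1$ | $\theta+\sigma\le1$ or $\theta<1/2$ |
| $\dim X=\infty$ | $\theta+\sigma\le1$ | $\theta+\sigma\le1$ |

All the counterexamples are instances of $(P)$ in which $f$ is linear, $h$ is a real-valued $C^\infty$ convex function and $g$ is the indicator function of $(-\infty,0]$.

The closest earlier results known to us concern particular families of curves. Bolte, Daniilidis, Ley and Mazet [2] related the Kurdyka–Łojasiewicz inequality to the length of talwegs and constructed a convex function on the plane for which it fails. Bolte and Pauwels [3], following an example of Torralba, constructed $C^k$ convex functions whose Tikhonov path has infinite length. We share with these papers the idea of prescribing a sequence of sublevel sets. Our lower bounds, however, must hold for every arc, although $x$ alone can always be made Lipschitz. They also sharpen the result on Tikhonov paths to the optimal variation exponent (Remark 4.6).

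The existence proofs borrow the Prandtl–Ishlinskii hysteresis model [7], incremental minimization for rate-independent systems [9], and the jump counting used for the variation of martingales [8], [12].

Section 2 collects the tools concerning paths. Section 3 constructs arcs, first for $(P_\phi)$ and then for $(P)$. Section 4 contains the lower bounds.

## 2 Preliminaries

From now on $X$ and $Y$ are real Hilbert spaces, identified with their duals, and $\phi:X\times Y\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous. We write $F^*$ for the conjugate of a function $F$, $\partial F$ for its subdifferential and $\delta_C$ for the indicator function of a set $C$.

An *optimality arc* at $a\in\operatorname{dom}\phi(\cdot,0)$ is a norm continuous map $t\mapsto(x(t),y(t),x^*(t),y^*(t))$ from $(0,1]$ into the graph of $\partial\phi$ which satisfies (1) as $t\downarrow0$. It is *of type* $(\theta,\sigma)\in[0,1]^2$ if, for some $C$ and all $t\ne t'$,

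$$\|x(t)-x(t')\|\le C|t-t'|^\theta,\qquad\|x^*(t)-x^*(t')\|\le C|t-t'|^\sigma .$$

An arc of a given type is also of every smaller type.

Let $u$ map a set $T\subseteq\mathbb R$ into a normed space, and let $\alpha\in[1,\infty]$. The *variation* $V_\alpha(u)$ is the supremum of the $\ell^\alpha$-norms of $(\|u(t_i)-u(t_{i-1})\|)_i$ over all $t_0<\dots<t_m$ in $T$. This applies in particular to finite sequences. It is a seminorm, it is nonincreasing in $\alpha$, and $V_\infty(u)$ is the diameter of $u(T)$. When $T$ is cut at one of its points, $V_\alpha$ is subadditive and, for $\alpha<\infty$, $V_\alpha^\alpha$ is superadditive. We put $1/0=\infty$.

**Remark 2.1** (a) An arc of type $(\theta,\sigma)$ has finite $V_{1/\theta}(x)$ and $V_{1/\sigma}(x^*)$. Conversely, an optimality arc with these variations finite is of type $(\theta,\sigma)$ after a change of parameter. Indeed, if $u$ is continuous on $[0,1]$ and $V_\alpha(u)<\infty$ with $\alpha<\infty$, then $t\mapsto V_\alpha(u|_{[0,t]})^\alpha$ is continuous and its increments dominate $\|u(t)-u(t')\|^\alpha$ ([6, Chapter 5]). As the new parameter, take the normalized sum of $t$ and these functions for $x$ and $x^*$, omitting any with infinite exponent.

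(b) Suppose a path $u$ passes successively through $u_0,\dots,u_N$, and the piece from $u_{i-1}$ to $u_i$ has length at most $L_i$. Then

$$V_\alpha(u)\le V_\alpha(u_0,\dots,u_N)+3\|(L_i)_i\|_\alpha.\tag{2}$$

To see this, subtract from $u$ the last node visited. For any partition, the increments of the remainder within pieces have $\ell^\alpha$-norm at most $\|(L_i)\|_\alpha$. Those between different pieces have norm at most $2\|(L_i)\|_\alpha$.

Minty's theorem [10] states that, for a maximal monotone operator on a Hilbert space, $(u,u^*)\mapsto u+u^*$ maps the graph bijectively onto the space and has a nonexpansive inverse. We need a rescaled form.

**Lemma 2.2** *Let $(x,y,x^*,y^*)$ and $(\bar x,\bar y,\bar x^*,\bar y^*)$ belong to the graph of $\partial\phi$, and let $A,B,r>0$ satisfy*

$$\|\bar x-x\|\le A,\qquad\|\bar x^*-x^*\|\le B,\qquad\|\bar y-y+r(\bar y^*-y^*)\|^2\le rAB.$$

*Then the two points are joined by a Lipschitz path in the graph whose four components have lengths at most $3A$, $3\sqrt{rAB}$, $3B$ and $3\sqrt{AB/r}$, respectively.*

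**Proof.** Put $\gamma=B/A$. The map $(x,y,x^*,y^*)\mapsto(\sqrt\gamma x,\,y/\sqrt r,\,x^*/\sqrt\gamma,\,\sqrt r y^*)$ carries the graph of $\partial\phi$ onto that of the subdifferential of $(x,y)\mapsto\phi(x/\sqrt\gamma,\sqrt r y)$. The Minty images of the two rescaled points are at distance at most $\sqrt\gamma A+B/\sqrt\gamma+\sqrt{AB}=3\sqrt{AB}$. Pull back the segment joining them. $\square$

## 3 Optimality conditions along arcs

### 3.1 The general case

Let $a\in\operatorname{dom}\phi(\cdot,0)$ be an optimal solution of $(P_\phi)$. In the proofs we normalize $a=0$ and $\phi(0,0)=0$. For $r\in(0,1]$ define

$$\Phi_r(x)=\inf_{y\in Y}\Big[\phi(x,y)+\frac{\|y\|^2}{2r}\Big].$$

Since $\phi$ has a continuous affine minorant, weak compactness shows that $\Phi_r$ is proper, convex and lower semicontinuous. Moreover, $\Phi_r$ increases to $\phi(\cdot,0)$ as $r\downarrow0$.

If $x^*\in\partial\Phi_r(x)$ and $y$ is the unique minimizer above, then $(x,y,x^*,-y/r)$ lies in the graph of $\partial\phi$. We call this point the *$r$-lift* of $(x,x^*)$. Testing the subgradient inequality at $(0,0)$ gives

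$$\phi(x,y)+\|y\|^2/r\le\langle x^*,x\rangle.\tag{3}$$

For $\eta\le1$, let $\mu(\eta)$ be the supremum of $\|y\|/\sqrt r$ over all lifts with $r,\|x\|,\|x^*\|\le\eta$. By (3) and the affine minorant, these quotients are bounded. Hence $y\to0$ as $\eta\downarrow0$, and then (3) and lower semicontinuity give $\mu(\eta)\to0$.

Let $b_r$ minimize $\Phi_r+\frac12\|\cdot\|^2$, with minimal value $m(r)$. Then $-b_r\in\partial\Phi_r(b_r)$, and

$$b_r\to0,\qquad m(r)\to0\qquad(r\downarrow0).\tag{4}$$

Indeed, for the corresponding $y_r$ we have

$$\phi(b_r,y_r)+\|y_r\|^2/(2r)+\|b_r\|^2/2=m(r)\le0.$$

Thus $b_r$ is bounded and $y_r\to0$. Weak lower semicontinuity and $\phi(\cdot,0)\ge0$ yield $\liminf\phi(b_r,y_r)\ge0$, which proves (4).

We first reduce the construction of arcs to a statement about finite sequences.

**Proposition 3.1** *Let $\theta,\sigma\in[0,1]$ and $\theta+\sigma<2$. Suppose that for every $\eta>0$ there is $r_\eta>0$ with the following property: for all $0<r_0<\dots<r_N\le r_\eta$ there exist $x_i^*\in\partial\Phi_{r_i}(x_i)$ such that*

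$$\|x_i\|\le\eta,\quad\|x_i^*\|\le\eta,\quad V_{1/\theta}((x_i)_i)\le\eta,\quad V_{1/\sigma}((x_i^*)_i)\le\eta.\tag{5}$$

*Then there is an optimality arc of type $(\theta,\sigma)$ at $0$.*

**Proof.** Choose $\rho_k$ strictly decreasing to $0$, with $\rho_k\le\min\{2^{-k},r_{2^{-k}}\}$ and $\|b_r\|\le2^{-k}$ for $r\le\rho_k$. Fix $k$ and put $\eta=2^{-k}$.

Divide $[\rho_{k+1},\rho_k]$ into $N$ equal parts and take pairs satisfying (5). Add the pair $(b_r,-b_r)$ at the beginning, with $r=\rho_{k+1}$, and at the end, with $r=\rho_k$. Both variations of the extended sequence are at most $5\eta$. Its lifts satisfy

$$\|y_{i+1}-y_i+r_i(y^*_{i+1}-y_i^*)\|=(r_{i+1}-r_i)\|y_{i+1}^*\|\le\frac{\mu(\eta)}{N\sqrt{\rho_{k+1}}}.$$

Since $\theta+\sigma<2$, for large $N$ Lemma 2.2 applies to all consecutive lifts, with $r=r_i$ and

$$A_i=\|x_{i+1}-x_i\|+\eta N^{-\theta},\qquad B_i=\|x_{i+1}^*-x_i^*\|+\eta N^{-\sigma}.$$

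The norms $\|(A_i)\|_{1/\theta}$ and $\|(B_i)\|_{1/\sigma}$ are at most $8\eta$. By (2), the resulting path has $V_{1/\theta}(x)\le77\eta$ and $V_{1/\sigma}(x^*)\le77\eta$. As $A_i,B_i\le3\eta$, on its $i$-th piece we have

$$\|x\|,\ \|x^*\|\le10\eta,\qquad \|y\|/\sqrt{r_i},\ \sqrt{r_i}\,\|y^*\|\le\mu(\eta)+9\eta.$$

Parametrize the $k$-th path on $[1/(k+1),1/k]$. The endpoints match, so we obtain a continuous path with both variations finite. As $t\downarrow0$, the quantities $x$, $x^*$, $y$ and $\|y\|\|y^*\|$ tend to zero. The inequality $\phi(x,y)\le\langle x^*,x\rangle+\langle y^*,y\rangle$ and lower semicontinuity give $\phi(x,y)\to0$. Thus (1) holds, and Remark 2.1(a) completes the proof. $\square$

The essential point of the next lemma is that its bound does not depend on $N$.

**Lemma 3.2** *Let $\alpha\in[1,2]$ and $1/\alpha+1/\beta=1$. There is a function $\omega$, depending only on $\alpha$, with $\omega(0+)=0$ and the following property. Let $\varepsilon>0$, and let $F_0\ge\dots\ge F_N$ be proper, convex and lower semicontinuous on $X$, with*

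$$\min(F_0+\tfrac12\|\cdot\|^2)-\min(F_N+\tfrac12\|\cdot\|^2)\le\varepsilon.$$

*Then there exist $x_i^*\in\partial F_i(x_i)$ with $x_0^*=-x_0$ and $V_\alpha((x_i))+V_\beta((x_i^*))\le\omega(\varepsilon)$.*

**Proof.** Put $G_i=F_i+\frac12\|\cdot\|^2$, let $x_0$ minimize $G_0$, and put $v_0=0$. We construct $v_i\in\partial G_i(x_i)$ and bound $V_\alpha((x_i))$ and $V_\beta((v_i))$. Since $\beta\ge\alpha$, it then suffices to take $x_i^*=v_i-x_i$.

*The case $\alpha=2$.* Let $x_i$ minimize $G_i$ and put $v_i=0$. For $i<j$, strong convexity gives $\frac12\|x_i-x_j\|^2\le\min G_i-\min G_j$. Hence $V_2((x_i))^2\le2\varepsilon$.

*The case $\alpha=1$.* Let $x_i$ minimize $G_i+\sqrt\varepsilon\,\|\cdot-x_{i-1}\|$. There is $v_i\in\partial G_i(x_i)$ with $\|v_i\|\le\sqrt\varepsilon$. Summing the inequalities $G_i(x_i)+\sqrt\varepsilon\,\|x_i-x_{i-1}\|\le G_{i-1}(x_{i-1})$ gives $V_1((x_i))\le\sqrt\varepsilon$.

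*The case $1<\alpha<2$.* In what follows $\delta$ ranges over $\{2^k:k\in\mathbb Z\}$. There is $C=C(\alpha)$ such that

$$\sum_\delta\delta^{\alpha-2}\min\{\delta,\rho\}\le C\rho^{\alpha-1}\qquad\forall\rho\ge0.\tag{6}$$

Let $\pi_\delta$ be the projection onto the closed ball $\mathbb B(0,\delta)$. The Huber function

$$J_\delta(u)=\tfrac12\|\pi_\delta u\|^2+\delta\|u-\pi_\delta u\|$$

is convex and has gradient $\pi_\delta$. Start with $w_0^\delta=x_0$ and $e_0^\delta=0$, and define successively

$$P_i(x)=\sum_\delta\delta^{\alpha-2}J_\delta(x-w_{i-1}^\delta),\qquad x_i=\operatorname{argmin}(G_i+P_i),$$

$$e_i^\delta=\pi_\delta(x_i-w_{i-1}^\delta),\qquad w_i^\delta=x_i-e_i^\delta,\qquad v_i=-\sum_\delta\delta^{\alpha-2}e_i^\delta.$$

Thus $w_i^\delta$ is the projection of $w_{i-1}^\delta$ onto $\mathbb B(x_i,\delta)$, and it lies in the convex hull of $x_0,\dots,x_i$. By (6), the series for $P_i$ and its gradient converge uniformly on bounded sets. Consequently $v_i=-\nabla P_i(x_i)\in\partial G_i(x_i)$.

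Put

$$S_i=\tfrac12\sum_\delta\delta^{\alpha-2}\|e_i^\delta\|^2,\qquad d_i=\sum_\delta\delta^{\alpha-1}\|w_i^\delta-w_{i-1}^\delta\|.$$

Then $P_i(x_i)=S_i+d_i$ and $P_i(x_{i-1})=S_{i-1}$. Therefore

$$G_i(x_i)+S_i+d_i\le G_{i-1}(x_{i-1})+S_{i-1},$$

and $\sum_i d_i\le\varepsilon$.

Fix $i<j$ and put $D=d_{i+1}+\dots+d_j$. Let $\rho=\max_{i\le l\le j}\|x_l-x_i\|$. We claim that

$$\rho^\alpha\le16D,\qquad\|e_j^\delta-e_i^\delta\|\le3\min\{\delta,\rho\}.\tag{7}$$

For the first inequality, assume $\rho>0$. Take $l$ attaining the maximum and $\delta$ with $4\delta\le\rho<8\delta$. Then $\|w_l^\delta-w_i^\delta\|\ge\rho/2$, so $D\ge\delta^{\alpha-1}\rho/2\ge\rho^\alpha/16$.

The second inequality is clear if $\delta\le\rho$. Otherwise let $c$ be the projection of $w_i^\delta$ onto $\mathbb B(x_i,\delta-\rho)$. Then $\|w_i^\delta-c\|\le\rho$, and $c\in\mathbb B(x_l,\delta)$ for $i\le l\le j$. Projections are nonexpansive, so $\|w_j^\delta-c\|\le\rho$. Hence $\|w_j^\delta-w_i^\delta\|\le2\rho$, and (7) follows.

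By (6) and (7),

$$\|x_j-x_i\|^\alpha\le16D,\qquad\|v_j-v_i\|^\beta\le(3C)^\beta\rho^\alpha\le16(3C)^\beta D.$$

Summing over a partition gives $V_\alpha((x_i))^\alpha\le16\varepsilon$ and $V_\beta((v_i))^\beta\le16(3C)^\beta\varepsilon$. $\square$

**Theorem 3.3** *Let $\theta,\sigma\in[0,1]$ and $\theta+\sigma\le1$. A point $a\in\operatorname{dom}\phi(\cdot,0)$ solves $(P_\phi)$ if and only if there is an optimality arc of type $(\theta,\sigma)$ at $a$.*

**Proof.** For sufficiency, let $t\downarrow0$ in $\phi(u,0)\ge\phi(x,y)-\langle y^*,y\rangle+\langle x^*,u-x\rangle$.

For necessity we may assume $\theta+\sigma=1$. If $\theta\ge1/2$, apply Lemma 3.2 with $\alpha=1/\theta$ and $F_i=\Phi_{r_i}$. Here $x_0=b_{r_0}$, so (4) gives (5) whenever $r_N$ is small enough.

If $\theta<1/2$, apply the lemma with $\alpha=1/\sigma$ and $F_i=\Phi^*_{r_{N-i}}$, and exchange points and subgradients. The function $\Phi_r^*+\frac12\|\cdot\|^2$ attains its minimum $-m(r)$ at $-b_r$, so (4) again gives (5). In both cases Proposition 3.1 applies. $\square$

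### 3.2 The case of a unique solution in finite dimensions

Here the residual can be kept constant along each finite sequence, at a value found by averaging.

**Lemma 3.4** *Let $\alpha>2$, and let $0\le\psi_0\le\dots\le\psi_N\le1$ be convex functions on $[-2,2]^d$. There is $p\in[-1,1]^d$ at which all of them are differentiable and $V_\alpha((\nabla\psi_i(p))_i)\le C(d,\alpha)$.*

**Proof.** Let first $d=1$. On $[-1,1]$ we have $|\psi_i'|\le1$. The functions

$$G_i(\zeta)=\max_{|p|\le1}[p\zeta-\psi_i(p)]$$

decrease with $i$, and $G_0-G_N\le1$. For a dyadic interval $I=[\zeta,\zeta+\delta]\subseteq[-1,1]$ put $s_i=(G_i(\zeta+\delta)-G_i(\zeta))/\delta$. Let $n_I(p)$ be the number of indices $i$ for which $p$ lies between $s_{i-1}$ and $s_i$. Then

$$\int n_I(p)\,dp=\sum_i|s_i-s_{i-1}|\le2/\delta.$$

Discard the countably many $p\in[-1,1]$ which equal some $s_i$ for some $I$, or at which some $\psi_i$ is not differentiable. For the others, $p\in\partial G_i(\psi_i'(p))$. Hence $\psi_i'(p)\le\zeta$ implies $p<s_i$, and $\psi_i'(p)\ge\zeta+\delta$ implies $p>s_i$. In any partition, therefore, at most $n_I(p)$ increments of $(\psi_i'(p))_i$ cross $I$.

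Every nonzero increment has size in $(2\delta,4\delta]$ for some $\delta=2^{-k}$ with $k\ge1$. It then crosses one of the $2/\delta$ dyadic intervals of length $\delta$. It follows that

$$\int_{-1}^1V_\alpha((\psi_i'(p))_i)^\alpha\,dp\le4^{\alpha+1}\sum_{k\ge1}2^{-k(\alpha-2)}<\infty.$$

For general $d$, apply this estimate to each partial derivative along the corresponding coordinate lines and use Fubini's theorem. $\square$

**Theorem 3.5** *Let $X=\mathbb R^d$ and let $a\in\operatorname{dom}\phi(\cdot,0)$ be the unique optimal solution of $(P_\phi)$. For every $\theta\in[0,1/2)$ there is an optimality arc of type $(\theta,1)$ at $a$.*

**Proof.** We may assume $\theta>0$. The function $\psi=\phi(\cdot,0)^*$ is nonnegative, with $\psi(0)=0$ and $\partial\psi(0)=\{0\}$. It is therefore finite near $0$ and differentiable at $0$, with zero gradient ([13, Theorem 25.1]).

As $r\downarrow0$, the functions $\Phi_r^*\ge\psi$ decrease to a convex function with conjugate $\phi(\cdot,0)$. This limit has closure $\psi$, so it equals $\psi$ on the interior of $\operatorname{dom}\psi$ ([13, Theorem 7.4]).

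Given $\eta>0$, choose $\rho\in(0,\eta]$ such that the cube $[-2\rho,2\rho]^d$ lies in this interior and $\psi<\eta\rho$ at its vertices. For all small $r$, convexity gives $0\le\Phi_r^*\le\eta\rho$ on the cube. Apply Lemma 3.4, with $\alpha=1/\theta$, to $\psi_i=\Phi_{r_i}^*(\rho\,\cdot)/(\eta\rho)$. The pairs

$$x_i^*=\rho p,\qquad x_i=\nabla\Phi_{r_i}^*(\rho p)$$

satisfy (5) for $\sigma=1$, with $\eta$ multiplied by a constant depending only on $d$ and $\theta$. Proposition 3.1 applies. $\square$

### 3.3 Composed convex optimization problems

Let $K\subseteq Y$ be a nonempty convex cone with dual cone $K^*$. Let $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous. As in [5, Theorem 3.9], assume that $g$ is $K$-increasing on $Y$ and that $h:X\to Y$ is continuous and $K$-convex. We write $y^*h=\langle y^*,h(\cdot)\rangle$, and attach to $(P)$ the perturbation function

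$$\phi(x,y)=f(x)+g(h(x)+y).\tag{8}$$

**Corollary 3.6** *Let $\theta,\sigma\in[0,1]$ and $\theta+\sigma\le1$. A point $a\in\operatorname{dom}f\cap h^{-1}(\operatorname{dom}g)$ solves $(P)$ if and only if there are continuous maps $x,z,x^*,y^*$ on $(0,1]$, with $x$ $\theta$-Hölder and $x^*$ $\sigma$-Hölder, such that*

$$\begin{cases}x^*\in\partial f(x)+\partial(y^*h)(x),\quad y^*\in K^*\cap\partial g(z)\quad\forall t\in(0,1],\\ x^*\to0,\quad x\to a,\quad z\to h(a)\quad(t\downarrow0),\\ f(x)+\langle y^*,h(x)-h(a)\rangle-f(a)\to0\quad(t\downarrow0),\\ g(z)-\langle y^*,z-h(a)\rangle-g(h(a))\to0\quad(t\downarrow0).\end{cases}\tag{9}$$

*If $\dim X<\infty$ and $a$ is the unique solution, such maps also exist for $\theta<1/2$ and $\sigma=1$.*

**Proof.** Sufficiency follows from [5, Theorem 3.9], which is the version of (9) for sequences. For necessity, apply Theorem 3.3 or Theorem 3.5 to (8) and put $z=h(x)+y$. As computed in the proof of [5, Theorem 3.9], the relation $(x^*,y^*)\in\partial\phi(x,y)$ is equivalent to the first line of (9). The second line follows from (1) and the continuity of $h$.

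The expressions in the last two lines are bounded above by $\langle x^*,x-a\rangle$ and $0$, respectively. Their sum tends to zero by (1), so each of them does. $\square$

## 4 Lower bounds for the exponents

We consider the special case of $(P)$ given by $Y=\mathbb R$, $K=[0,\infty)$ and $g=\delta_{(-\infty,0]}$, namely

$$(P_0)\quad\inf_{h(x)\le0}f(x),$$

where $f$ is linear and continuous and $h$ is convex and $C^\infty$. For (8), the residual is $x^*=\nabla f+y^*\nabla h(x)$.

### 4.1 Periodic perturbations of a parabola

An *$(\alpha,\tau,c)$-pattern of height $H$* is a finite sequence of $C^\infty$ functions $u_1,\dots,u_n$ on $\mathbb R$, with a common period, such that:

- $u_i''\ge-1$ and $0<u_1<\dots<u_n<H$;
- for all real $\xi_1,\dots,\xi_n$, the slopes $p_i=\xi_i+u_i'(\xi_i)$ satisfy $V_\infty((p_i))\ge\tau$ or $V_\alpha((\xi_i))\ge c$.

Given a pattern, $A,B>0$ and $N\in\mathbb N$, put $\kappa=B/A$ and

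$$w_{m,i}(\xi)=AB\big(mH+u_i(\xi/A)\big),\qquad W_{m,i}(\xi)=\tfrac\kappa2\xi^2+w_{m,i}(\xi),\tag{10}$$

where $0\le m<N$ and $1\le i\le n$. The functions $W_{m,i}$ are convex and $0<w_{m,i}<NABH$. In lexicographic order they increase, with gaps bounded away from zero. For each $m$ and all $\xi_1,\dots,\xi_n$,

$$V_\infty\big((W_{m,i}'(\xi_i))_i\big)\ge\tau B\quad\text{or}\quad V_\alpha((\xi_i)_i)\ge cA.\tag{11}$$

**Lemma 4.1** *The functions $1$, $3+\sin$, $6+\cos$ form an $(\alpha,\frac14,\frac14)$-pattern of height $8$ for every $\alpha\in[1,\infty]$.*

**Proof.** Suppose $(\xi_i)$ and $(p_i)$ both have diameter less than $1/4$. Since $p_1=\xi_1$, we get $|\cos\xi_2|<1/2$ and $|\sin\xi_3|<1/2$. Then $|\sin\xi_2|<3/4$, which contradicts $\sin^2\xi_2+\cos^2\xi_2=1$. $\square$

To exclude $\theta=1/2$ in Theorem 3.5, we need patterns whose quadratic variation is large compared with their height. The idea is to use the same area between two graphs many times, each time for a very small set of slopes.

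**Lemma 4.2** *For every $M>0$ there exist $H,\tau>0$ and a $(2,\tau,\sqrt{MH})$-pattern of height $H$.*

**Proof.** *Step 1: large variation on average.* Consider finite chains of convex functions on $[0,1]$,

$$\max\{0,\xi-\tfrac12\}=F_0(\xi)\le F_1(\xi)\le\dots\le F_n(\xi)=\tfrac12\xi^2.$$

Each $F_i$ has one-sided derivatives $0$ at $0$ and $1$ at $1$. The area between $F_0$ and $F_n$ is $1/24$. For $p\in(0,1)$, let $v(p)$ be the minimum of $V_2((\xi_i))^2$ over all choices with $p\in\partial F_i(\xi_i)$. The function $v$ is lower semicontinuous and at most $n$. It does not decrease when functions are inserted into the chain. We show that insertions can always increase $\int_0^1v$ by at least $10^{-6}$.

Between $F_i$ and $F_{i+1}$ insert $\max\{F_i,\ell_1\}$, $\max\{F_i,\ell_1,\ell_2\}$ and so on, where the $\ell_j$ are affine minorants of $F_{i+1}$. With finitely many insertions, we can arrange that the neighboring pairs of the form $F\le\max\{F,\ell\}$ enclose a total area of at least $1/48$.

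Fix such a pair with $b=\max(\ell-F)>0$, and let $I$ be the interval on which $\ell-F>b/2$. By concavity of $\ell-F$, the pair encloses an area of at most $2b|I|$. Take (10) for the pattern of Lemma 4.1, with

$$\kappa\le b/2,\qquad 8N\kappa A^2=b/4,\qquad A<|I|/4.$$

Here $\kappa$ may be arbitrarily small, provided $N$ is then taken large. We have $0\le W_{m,i}\le b/2$ on $[0,1]$, so the functions

$$\max\{F,\ \ell-b/2+W_{m,i}\}$$

can be inserted between $F$ and $\max\{F,\ell\}$. On $I$ they coincide with the strictly convex functions $\ell-b/2+W_{m,i}$.

Let $p=\ell'+\kappa\zeta$, with $\zeta$ in the middle half of $I$. The solution of $W_{m,i}'(\xi)=\kappa\zeta$ is within $A$ of $\zeta$, and hence in the interior of $I$. It is thus the only point at which the inserted function has slope $p$. By (11), these points contribute at least $NA^2/16=b/(512\kappa)$ to $V_2^2$. The values of $p$ in question fill a subinterval of $(0,1)$ of length $\kappa|I|/2$. The integral of the contribution is therefore at least $b|I|/1024$.

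Do this for all the pairs. Let $E$ be the union of the intervals of slopes, and let $\tilde v$ correspond to the new chain. Using superadditivity of $V_2^2$ on $E$, and $\tilde v\ge v$ elsewhere, we obtain

$$\int_0^1\tilde v\ge\int_0^1v-n|E|+\frac1{48\cdot2048}.$$

As $|E|$ can be made arbitrarily small, the assertion follows. By iteration, there is a chain with $\int_0^1v>M$.

*Step 2: large variation for every slope.* For this chain, extend $F_i(\xi)-\xi^2/2$ to a $1$-periodic function $\bar u_i$. It is $1$-Lipschitz, takes values in $[-1/8,0]$, and $\xi^2/2+\bar u_i(\xi)$ is convex on $\mathbb R$. Defining $v$ by means of these convex functions extends it to a lower semicontinuous $1$-periodic function on $\mathbb R$.

Choose a continuous periodic minorant of $v$ with integral greater than $M$. Its Riemann sums converge uniformly under translation. Thus, for a large integer $H$,

$$\sum_{l=1}^Hv(p-l/H)>MH\qquad\forall p\in\mathbb R.$$

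Let $(u_j)$ list, in lexicographic order, the functions

$$\bar u_i(\cdot-l/H)+l-\tfrac12+\tfrac{i}{4n}\qquad(1\le l\le H,\ 0\le i\le n).$$

They increase strictly and take values in $(0,H)$. By superadditivity,

$$p\in\partial\big(\tfrac12(\cdot)^2+u_j\big)(\xi_j)\ \ \forall j\quad\Longrightarrow\quad V_2((\xi_j))^2>MH.\tag{12}$$

*Step 3: smoothing.* Convolve the $u_j$ with a smooth probability density supported in $[-\tau,\tau]$. The resulting functions satisfy the first requirement for a pattern.

Suppose the second requirement fails along a sequence $\tau\downarrow0$. Translating the offending points by a common integer, we may assume $p_1\in[0,1]$. Since $|p_j-\xi_j|\le1$, all points and slopes converge along a subsequence. The limiting slopes coincide, and the limiting points satisfy $V_2((\xi_j))^2\le MH$. The convolutions converge uniformly, so the subgradient inequalities pass to the limit. This contradicts (12). $\square$

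### 4.2 Problems with one smooth constraint

Let $\dim X\ge2$. Write $X=Z\times\mathbb R$, $x=(\xi,s)$ and $x^*=(\xi^*,s^*)$, and put $f(\xi,s)=s$. We shall use only the following properties of an arc:

$$\begin{cases}x:(0,1]\to X\text{ is continuous},\quad x^*(t)\in\nabla f+\mathbb R\,\nabla h(x(t))\quad\forall t,\\ x(t)\to0,\quad x^*(t)\to0\quad(t\downarrow0).\end{cases}\tag{13}$$

Near $t=0$ we put $p=\xi^*/(1-s^*)$. This is a Lipschitz function of $x^*$ on the set $\|x^*\|\le1/2$.

**Lemma 4.3** *Let $F_j:Z\to\mathbb R$, $j\ge1$, be convex $C^\infty$ functions which, together with their derivatives of each order, are bounded on bounded sets. Assume that $F_j(0)\le0$ and that, on the closed unit ball,*

$$\inf(F_{j+1}-F_j)>0\quad\forall j,\qquad F_\infty:=\lim_jF_j\ge0.$$

*Given numbers $\varepsilon_j>0$, there is a convex $C^\infty$ function $h:X\to[0,\infty)$ with the following properties.*

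*(a) The point $0$ solves $(P_0)$. It is the only solution if $F_\infty(\xi)>0$ for $0<\|\xi\|\le1$.*

*(b) Whenever (13) holds, there are strictly decreasing times $t_j$, defined for all large $j$, such that $\|x^*(t_j)\|\le1/2$ and $\|p(t_j)-\nabla F_j(\xi(t_j))\|\le\varepsilon_j$.*

**Proof.** Fix a convex $C^\infty$ function $\chi$ on $\mathbb R$ which vanishes on $(-\infty,0]$ and has positive derivative on $(0,\infty)$. We take

$$h(\xi,s)=\sum_{j\ge1}c_j\,\chi(F_j(\xi)-s),\qquad c_j>0.$$

For $j\ge2$ choose $\eta_j>0$ with $F_j\ge F_{j-1}+2\eta_j$ on the unit ball. Consider the bounded set

$$\Gamma_j=\{(\xi,s):\|\xi\|\le1,\ F_j(\xi)-s=\eta_j\}.$$

On $\Gamma_j$ the terms with index less than $j$ have zero gradient, and the $j$-th term has gradient $c_j\chi'(\eta_j)(\nabla F_j(\xi),-1)$.

Choose the coefficients successively. Take $c_j$ so small that the $j$-th term and its derivatives up to order $j$ are bounded by $2^{-j}$ on the ball of radius $j$. Require also that its gradient on $\Gamma_i$, for $2\le i<j$, has norm at most $2^{-j}\varepsilon_i'c_i\chi'(\eta_i)$. Then $h$ is convex and $C^\infty$. If the numbers $\varepsilon_i'>0$ are fixed small enough in advance, then

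$$\partial_sh<0,\qquad\big\|-\nabla_\xi h/\partial_sh-\nabla F_j(\xi)\big\|\le\varepsilon_j\quad\text{on }\Gamma_j.\tag{14}$$

The point $0$ is feasible, and feasible points with $\|\xi\|\le1$ satisfy $s\ge F_\infty(\xi)$. By convexity this gives (a).

For (b), choose $t_0$ such that $\|x\|,\|x^*\|\le1/2$ on $(0,t_0]$. Since $\|\nabla f\|=1$, we have $\nabla h(x(t_0))\ne0$. Hence $F_j(\xi(t_0))-s(t_0)$ is positive for some $j$, and it exceeds $\eta_j$ for all subsequent $j$. On the other hand, $F_j(\xi(t))-s(t)\to F_j(0)\le0$ as $t\downarrow0$.

For large $j$ there is therefore a first time $t_j\in(0,t_0)$ with $x(t_j)\in\Gamma_j$. At that time $F_{j+1}(\xi)-s>\eta_{j+1}$, so $t_{j+1}<t_j$. By (13), $p=-\nabla_\xi h/\partial_sh$ at these times, and (14) concludes the proof. $\square$

**Theorem 4.4** *Let $\dim X\ge2$, $\theta,\sigma\in(0,1]$ and $\theta+\sigma>1$. There is a convex $C^\infty$ function $h:X\to[0,\infty)$ such that $0$ solves $(P_0)$ and every pair $(x,x^*)$ satisfying (13) has*

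$$V_{1/\theta}(x)+V_{1/\sigma}(x^*)=+\infty.$$

*If $\theta\ge1/2$ or $\dim X=\infty$, then $h$ can be chosen so that $0$ is the unique solution.*

**Proof.** For every $k\ge1$ we choose a $(1/\theta,\tau,c)$-pattern of height $H$ and parameters $A,B,N$, all depending on $k$, such that

$$NABH\le2^{-k-2},\qquad(N/2)^\theta cA\ge k,\qquad(N/2)^\sigma\tau B/2\ge k.\tag{15}$$

With $\kappa_k=B/A$, we also choose a unit vector $e_k\in Z$ and a quadratic form $q_k$. Unless stated otherwise, $e_k$ is a fixed unit vector and $q_k(\xi)=\kappa_k\|\xi\|^2/2$. There are three cases.

*(i) $\sigma\le1/2$.* Use Lemma 4.1, with $A=16kN^{-\theta}$ and $B=16kN^{-\sigma}$. Since $\theta+\sigma>1$, (15) holds for large $N$. Here $\theta>\sigma$, so we can make $\kappa_k=N^{\theta-\sigma}$ increase with $k$.

*(ii) $\theta<1/2$.* Use the same pattern and the same formulas for $A$ and $B$. Now $\theta<\sigma$, and we take $N$ so large that also $\kappa_k\le2^{-k-2}$. If $\dim X=\infty$, we instead take $(e_k)$ orthonormal and let every $q_k$ be the form

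$$q(\xi)=\tfrac12\sum_l\kappa_l\langle\xi,e_l\rangle^2+\tfrac12\|\Pi\xi\|^2,$$

where $\Pi$ projects onto the orthogonal complement of $\{e_l:l\ge1\}$.

*(iii) $\theta\ge1/2$ and $\sigma>1/2$.* Since $V_{1/\theta}\ge V_2$, we may assume $\theta=1/2$. Use Lemma 4.2 with $M=k^22^{k+3}$, and define $A=B$ by $NA^2H=2^{-k-2}$. The first two relations in (15) hold with equality. The third holds for large $N$, because $\sigma>1/2$. Here $\kappa_k=1$.

In all cases $q_{k+1}\ge q_k-2^{-k-3}$ on the unit ball. Also, $q_k(\xi)-\frac{\kappa_k}2\langle\xi,e_k\rangle^2$ is convex and constant in the direction $e_k$. Let the $k$-th block consist of the convex functions

$$\xi\mapsto q_k(\xi)+w_{m,i}(\langle\xi,e_k\rangle)-2^{-k},$$

in the order of (10), and let $(F_j)$ list the blocks one after another.

The $k$-th block lies between $q_k-2^{-k}$ and $q_k-3\cdot2^{-k-2}$. Hence the assumptions of Lemma 4.3 hold, with $F_\infty=\lim_kq_k$. This limit is positive away from $0$, except in case (ii) with $\dim X<\infty$. Apply the lemma with $\varepsilon_j=\tau B/4$ throughout the $k$-th block.

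Let (13) hold and let $k$ be large. In the $k$-th block, the derivative of $F_j$ in the direction $e_k$ is $W_{m,i}'(\langle\xi,e_k\rangle)$. By (11), each of the $N$ consecutive groups of times $t_j$ corresponding to a fixed $m$ satisfies

$$V_\infty\big((p(t_j))_j\big)\ge\tau B/2\quad\text{or}\quad V_{1/\theta}\big((\xi(t_j))_j\big)\ge cA.$$

One alternative occurs for at least $N/2$ groups. By superadditivity and (15), either $V_{1/\theta}(x)\ge k$ or $V_{1/\sigma}((p(t_j))_j)\ge k$. Since $k$ is arbitrarily large and $p$ is a Lipschitz function of $x^*$ at these times, the conclusion follows. $\square$

Combining Theorems 3.3, 3.5 and 4.4 with Remark 2.1(a) gives the classification.

**Corollary 4.5** *Let $X$ be a Hilbert space with $\dim X\ge2$, and let $\theta,\sigma\in[0,1]$. Consider all problems $(P_\phi)$ on $X$ with finite optimal value, $Y$ being an arbitrary Hilbert space.*

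*(a) Every optimal solution of every such problem admits an optimality arc of type $(\theta,\sigma)$ if and only if $\theta+\sigma\le1$.*

*(b) Every unique optimal solution admits such an arc if and only if either $\theta+\sigma\le1$, or $\dim X<\infty$ and $\theta<1/2$.*

*Both equivalences remain true if only the problems $(P_0)$, with the perturbation (8), are considered.*

**Remark 4.6** (a) Theorem 4.4 assumes neither continuity of the multipliers nor any complementarity condition. For $(P_0)$, the residuals in $X$ appearing in Theorems 3.3, 3.6 and 3.9 of [5] all have the form (13). The lower bound thus applies to each of these conditions, and to the approximate Karush–Kuhn–Tucker condition of [1].

(b) Let $1\le\alpha<2$ and take $h$ from Theorem 4.4 with $X=\mathbb R^2$ and $\theta=\sigma=1/\alpha$. The Tikhonov path

$$x(t)=\operatorname{argmin}\big(h+\tfrac t2\|\cdot+\nabla f\|^2\big)$$

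is continuous and converges to the projection of $-\nabla f$ onto $\operatorname{argmin}h$, which is $0$. It satisfies (13) with $x^*=-x$, so $V_\alpha(x)=+\infty$. For $\alpha=1$ this is the phenomenon found in [3]. The exponent $2$ cannot be reached: the elementary estimate in the first case of Lemma 3.2 gives $V_2(x)<\infty$ for the Tikhonov path of any convex function attaining its minimum.

(c) The existence results use Hilbert space geometry, through Lemmas 2.2 and 3.2. We do not know whether Theorem 3.3 holds in the full Banach space setting of [5].
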